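# When does one-dimensional privacy calibration extend to vectors?

Claude

*Autonomous unpublished manuscript*

## Abstract

The least scale at which symmetric log-concave noise gives $(\epsilon,\delta)$-differential privacy is known for real-valued queries. We ask when the same scale is right for vector queries, if the density $f(x)$ is replaced by one proportional to $f(\|x\|)$ and sensitivity is measured in the norm $\|\cdot\|$. In every dimension $n\ge2$ this happens in exactly two cases: Gaussian noise with a Euclidean norm, and Laplace noise with a norm that has a spear vector. Among densities that cannot give pure differential privacy, the Gaussian with a Euclidean norm is the only case in which the one-dimensional scale is even sufficient. In particular, privacy accounting for Subbotin$_p$ noise depends on the dimension when $1<p<2$, contrary to a claim in the literature. We repair this accounting. An explicit increase of the scale by less than 15% suffices for all dimensions and all privacy parameters. We also determine the exact increase needed as $\delta\to0$.

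## 1 INTRODUCTION

A promise of privacy is only as good as the calculation behind it. When a query result is protected by added noise, that calculation determines the scale of the noise. Too large a scale wastes accuracy, and too small a scale breaks the promise.

For Gaussian noise, Balle and Wang (2018) found the least scale that gives $(\epsilon,\delta)$-differential privacy. Their answer does not depend on the dimension of the query. Vinterbo (2022) found the least scale for every symmetric log-concave density $f$ on the line. Lemma 8 of that paper asserted that the answer carries over to noise with density proportional to $f(\|x\|)$ on $\mathbb R^n$, for any norm that is also used to measure sensitivity. The lemma has since been withdrawn, together with its application to independent Subbotin noise.

The withdrawn statement is nevertheless true in some cases. This raises two questions: for which densities and norms is it true, and how far from true is it for Subbotin noise? We answer the first completely and give quantitative answers to the second. Section 5 discusses related work, and the proofs are in Appendix A.

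### 1.1 Summary of findings

Call a density and a norm *safe* if every scale that is private in one dimension is also private in $n$ dimensions. Call them *exact* if the converse holds too. We find the following.

- If $f$ cannot achieve $(\epsilon,0)$-differential privacy, then safety in a single dimension $n\ge 2$ forces $f$ to be Gaussian and the norm to be Euclidean (Theorem 1). No smoothness is assumed.
- The only other exact pairs consist of a Laplace density and a norm with a unit vector $v$ such that $\max_\pm\|x\pm v\|=1+\|x\|$ for all $x$ (Theorem 2).
- For independent Subbotin$_p$ noise, the $p$-norm and $1\le p\le2$, the one-dimensional scale becomes sufficient in every dimension after multiplication by
$$
c_p:=\left(\frac{\sqrt\pi\,\Gamma(1/p+1/2)}{\Gamma(1/p)}\right)^{2-2/p}<1.15
$$
(Theorem 3). Here $c_1=c_2=1$.

For $1<p<2$ we also identify the factor that is necessary and sufficient as $\delta\to0$ (Theorem 4). For $p>2$, no factor independent of the dimension exists (Theorem 5).

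## 2 PRELIMINARIES

### 2.1 Noise densities

Let $f=e^{-\psi}$ be a probability density with $\psi$ even and convex, and with support $(-a,a)$, where $0<a\le\infty$. Let $F$ be its distribution function and let $Y\sim f$. When $a=\infty$, we write $\varphi$ for the right derivative of $\psi$. In Vinterbo's terminology, $f$ is then *MLR-unbounded* precisely when $\varphi$ is unbounded. The noise $Y$ can give $(\epsilon,0)$-differential privacy precisely when $a=\infty$ and $\varphi$ is bounded.

Fix $n\ge2$ and a norm $\|\cdot\|$ on $\mathbb R^n$. Let $X$ have density
$$
g(x)\propto e^{-\Psi(x)},\qquad \Psi(x):=\psi(\|x\|).
$$
The radius $R:=\|X\|$ has density proportional to $r^{n-1}f(r)$ and is independent of $X/R$. A norm is *Euclidean* if it comes from an inner product. "Gaussian" and "Laplace" refer to centered densities of any scale.

The Subbotin$_p$ density is $f_p(x)=e^{-|x|^p/p}/C(p)$, where $C(p)=2\Gamma(1/p)p^{1/p-1}$. For $f=f_p$ and the $p$-norm, the coordinates of $X$ are independent with density $f_p$.

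### 2.2 Differential privacy

A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr(M(d)\in A)\le e^\epsilon\Pr(M(d')\in A)+\delta$ for all neighboring databases $d,d'$ and all measurable $A$. For $\epsilon\ge0$ and $t>0$, put
$$
\begin{aligned}
\delta_X(\epsilon,v)&:=\sup_A\{\Pr(X+v\in A)-e^\epsilon\Pr(X\in A)\}=\int\big(g(x-v)-e^\epsilon g(x)\big)_+dx,\\
\delta_n(\epsilon,t)&:=\sup_{\|v\|\le t}\delta_X(\epsilon,v).
\end{aligned}
$$
A query $q$ has sensitivity at most $\Delta$ if $\|q(d)-q(d')\|\le\Delta$ for all neighbors. The mechanism $q(d)+sX$ is $(\epsilon,\delta)$-differentially private for all such queries if and only if $\delta_n(\epsilon,\Delta/s)\le\delta$. Let $s_n(\epsilon,\delta,\Delta)$ be the infimum of these scales.

In one dimension, Lemma 1 of Vinterbo (2022), which is unaffected by the withdrawal, gives
$$
\delta_1(\epsilon,t)=\sup_x\{F(x+t)-e^\epsilon F(x)\}
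$$
and locates the supremum. We write $s_1$ for the corresponding scale.

**Definition 1.** The pair $(f,\|\cdot\|)$ is *safe* if $\delta_n(\epsilon,t)\le\delta_1(\epsilon,t)$ for all $\epsilon\ge0$ and $t>0$. It is *exact* if equality always holds.

## 3 THE GENERAL CASE

### 3.1 When the one-dimensional condition is sufficient

Our first main result singles out the Gaussian mechanism.

**Theorem 1.** *Let $n\ge2$, and let $f$ have bounded support or be MLR-unbounded. Then $(f,\|\cdot\|)$ is safe if and only if $f$ is Gaussian and the norm is Euclidean.*

The hypothesis on $f$ cannot be dropped, as the Laplace density shows.

**Corollary 1.** *For each $n\ge2$, the following are equivalent: (i) $f$ is safe with every norm on $\mathbb R^n$; (ii) $f$ is safe with the $1$-norm; (iii) $f$ is Laplace.*

### 3.2 When it is also necessary

A unit vector $v$ is a *spear vector* (see Kadets et al., 2018) if
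$$
\max\{\|x+v\|,\|x-v\|\}=1+\|x\|\qquad\text{for all }x.
$$

**Theorem 2.** *Let $n\ge2$. The pair $(f,\|\cdot\|)$ is exact if and only if*

1. *$f$ is Gaussian and the norm is Euclidean, or*
2. *$f$ is Laplace and the norm has a spear vector.*

**Remark 1.** Examples of spear vectors are $(1,0,\dots,0)$ for the $1$-norm, $(1,\dots,1)$ for the $\infty$-norm, and the identity for the spectral norm on symmetric matrices. Strictly convex norms have none.

Thus Vinterbo's Laplace condition $s\ge\Delta/(\epsilon-2\log(1-\delta))$ is sufficient for noise with density proportional to $e^{-\|x\|}$ in every norm. It is also necessary, for all $(\epsilon,\delta)$, exactly when the norm has a spear vector. ◁

## 4 THE SUBBOTIN CASE

In this section $f=f_p$ and the norm is the $p$-norm. By Theorem 1, the one-dimensional scale is unsafe for every $p\notin\{1,2\}$, already in dimension two.

### 4.1 A correction for all dimensions

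**Theorem 3.** *Let $1\le p\le2$. For all $n$, $\epsilon\ge0$ and $t>0$,*
$$
\delta_1(\epsilon,t)\le\delta_n(\epsilon,t)\le\delta_1(\epsilon,c_pt).
$$
*Consequently $s_1\le s_n\le c_ps_1$ for all privacy parameters. Moreover, $c_p<1.15$.*

**Remark 2.** In practice, one applies the one-dimensional condition with $c_p\Delta$ in place of $\Delta$. The bound holds for all $\epsilon$ at once, so it is a comparison of trade-off functions. It therefore passes through the composition and subsampling theorems of Dong et al. (2022). ◁

### 4.2 The exact correction for small $\delta$

For $1<p<2$, define
$$
\Lambda(\lambda):=\log\mathrm E\cosh\big(\lambda|Y|^{p-1}\big),\qquad
k_p:=\sup_{\lambda>0}\left(\frac{p\,\Lambda(\lambda)}{(p-1)^{p-1}\lambda^p}\right)^{1/p}.
$$

**Theorem 4.** *Let $1<p<2$. Then $1<k_p\le c_p$, and for every $\epsilon>0$ and $\Delta>0$,*
$$
\lim_{\delta\to0}\ \sup_n\ \frac{s_n(\epsilon,\delta,\Delta)}{s_1(\epsilon,\delta,\Delta)}=k_p.
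$$

**Remark 3.** Take $p=3/2$ and $\lambda=3\cdot2^{1/3}$. The first seven terms of the series for $\mathrm E\cosh(\lambda|Y|^{1/2})$ sum to more than $38$. Hence $k_{3/2}>(\log 38/\sqrt{12})^{2/3}>1.03$. The best factor valid for all dimensions and privacy parameters therefore lies between $1.03$ and $c_{3/2}<1.14$. ◁

### 4.3 Tails lighter than Gaussian

**Theorem 5.** *Let $p>2$. If $\delta_n(\epsilon,t)\le\delta_1(\epsilon,ct)$ for all $\epsilon\ge0$ and $t>0$, then $c\ge n^{1/2-1/p}$.*

## 5 BACKGROUND AND OTHER RELATED WORKS

Several positive cases of Theorem 2 were known. The Gaussian case is that of Balle and Wang (2018). Noise with density proportional to $e^{-\|x\|}$ defines the $K$-norm mechanism of Hardt and Talwar (2010). Its safety can be derived from the group privacy limit in Dong et al. (2022, Proposition 2.15), and we do not claim it as new. Awan and Dong (2022) proved its exactness for the $1$-norm and the $\infty$-norm. They also showed that independent log-concave coordinates inherit the one-dimensional guarantee under $1$-norm sensitivity. That noise is generally not of the form $f(\|x\|_1)$, so there is no conflict with Corollary 1. To our knowledge, the spear criterion and the "only if" parts of Theorems 1 and 2 are new.

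Subbotin mechanisms are also called generalized Gaussian mechanisms. Liu (2019) and Ganesh and Zhao (2021) gave sufficient privacy conditions for them. Rinberg et al. (2025, Section 3.2) state that, under $p$-norm sensitivity and for $p\le2$, the multidimensional privacy cost equals the one-dimensional cost. They use this to make accounting feasible in private learning. Theorems 1 and 4 show that the statement fails for $1<p<2$, and Theorem 3 supplies a replacement with the same computational benefit.

Zhang et al. (2026) observe that shifts of equal norm can have different privacy costs when $p\ne2$. This does not decide whether a coordinate shift is the worst one. They calibrate by Monte Carlo for a given box of shifts, starting from a closed-form scale that grows like $n^{1-1/p}$. For $1\le p\le2$ and $p$-norm sensitivity, Theorem 3 gives a deterministic scale that is independent of $n$ and within 15% of optimal.

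Our basic tool is the equivalence between shift inequalities and bounds on the logarithmic derivative of a density. It is due to Bobkov (1999); see also Barthe et al. (2001) and Kulik and Tymoshkevych (2013). Those works obtain dimension-free comparisons with Gaussian shifts, and we use their convex order idea in Lemma 11. Theorem 3 requires a comparison with the Subbotin distribution itself. The last step in the proof of Theorem 1 is related to the consistency of elliptical densities studied by Kano (1994), and it borrows the argument of the Bohr–Mollerup theorem.

## 6 SUMMARY AND DISCUSSION

We determined all symmetric log-concave densities and norms for which the scalar and vector privacy conditions coincide. Outside pure differential privacy, even sufficiency of the scalar condition characterizes the Gaussian mechanism. For Subbotin noise between Laplace and Gaussian the scalar condition fails, but a small explicit change of scale corrects it in all dimensions.

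Our results do not restore the withdrawn utility gains of Vinterbo (2022), which used $p>2$. We also leave two questions open. One is to list the safe, inexact pairs with bounded $\varphi$. The other is whether $k_p$ can replace $c_p$ in Theorem 3.

## A POSTPONED PROOFS

Throughout, $Z$ is a standard Gaussian variable, and $\mathrm E[U;A]$ means $\mathrm E[U\,1_A(X)]$ when $A\subseteq\mathbb R^n$.

### A.1 Known results we use

The first lemma is the duality between privacy parameters and trade-off functions, combined with the Neyman–Pearson lemma for log-concave shifts (Dong et al., 2022, Propositions 2.12 and A.3).

**Lemma 6 (Shift form).** *Fix $v\in\mathbb R^n$ and $t>0$. Then $\delta_X(\epsilon,v)\le\delta_1(\epsilon,t)$ for all $\epsilon\ge0$ if and only if*
$$
\Pr(X+v\in A)\le F\big(F^{-1}(\Pr(X\in A))+t\big)
$$
*for all $A$ with $0<\Pr(X\in A)<1$.*

When $a=\infty$, define
$$
D_v:=\langle v,\nabla\Psi(X)\rangle,\qquad I:=f\circ F^{-1},\qquad H(\lambda):=\mathrm E(\varphi(Y)-\lambda)_+,
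$$
with $I(0)=I(1)=0$. The next lemma is Bobkov's argument in the form we need.

**Lemma 7 (Infinitesimal form).** *Let $a=\infty$.*

(a) *The function $m(\tau):=\Pr(X+\tau v\in A)$ is continuously differentiable, and $m'(\tau)=\mathrm E[D_v;A-\tau v]$. In particular, $\mathrm ED_v=0$.*

(b) *If $\mathrm E[D_v;A]\le cI(\Pr(X\in A))$ for all $A$, then $\delta_X(\epsilon,tv)\le\delta_1(\epsilon,ct)$ for all $\epsilon$ and $t$.*

(c) *If the pair is safe and $\|v\|=1$, then $\mathrm E(D_v-\lambda)_+\le H(\lambda)$ for all real $\lambda$.*

*Proof.* A positive log-concave density is locally Lipschitz and has an integrable gradient, which gives (a). Under the hypothesis of (b), we have $(F^{-1}\circ m)'\le c$. Integrate this and apply Lemma 6.

For (c), let $\Pr(X\in A)=F(-x)$. Apply Lemma 6 to $tv$ and differentiate at $t=0$ to get $\mathrm E[D_v;A]\le f(x)$. Hence
$$
\mathrm E[D_v-\lambda;A]\le f(x)-\lambda F(-x)=\int_x^\infty(\varphi-\lambda)f\le H(\lambda).
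$$
This also holds for sets of probability $0$ or $1$, with $x=\pm\infty$. Take $A$ to be the set where $D_v>\lambda$. ∎

We write $U\le_{cx}V$ if $\mathrm Eh(U)\le\mathrm Eh(V)$ for all convex $h$. This order is preserved by scaling and by independent sums. It holds if the means agree and the density of $U$ minus that of $V$ has sign pattern $-,+,-$ (Shaked and Shanthikumar, 2007, Section 3.A).

Finally, we use Cramér's theorem. If the $S_i$ are independent and identically distributed, centered, and have a finite log moment generating function $\Lambda$, then for $x>0$,
$$
n^{-1}\log\Pr(S_1+\dots+S_n\ge nx)\to-\Lambda^*(x),
$$
where $\Lambda^*$ is the convex conjugate of $\Lambda$.

### A.2 Proofs from Section 3.1

The proof of Theorem 1 has three steps. Testing with half-spaces shows that either every normalized marginal of $X$ has density $f$, or $\varphi$ grows at most logarithmically. Testing with thin cones rules out unbounded growth of this kind. The identity of the marginals then determines both the norm and the density.

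**Lemma 8 (Marginals).** *Suppose $\delta_n(\epsilon,t)\le\delta_1(\epsilon,ct)$ for all $\epsilon$ and $t$. Let $\xi$ be a linear functional of dual norm one, and let $G$ be the distribution function of $\xi(X)$. Then $T:=F^{-1}\circ G$ is an odd, increasing, $c$-Lipschitz bijection of $(-a,a)$, and $T(\xi(X))\sim f$.*

*Proof.* The variable $\xi(X)$ has an even density that is positive on $(-a,a)$ and vanishes outside $[-a,a]$. So only the Lipschitz bound needs proof. Choose a unit vector $v$ with $\xi(v)=-1$. Lemma 6, applied to $tv$ and $A=\{\xi\le y\}$, gives $G(y+t)\le F(T(y)+ct)$. Thus $T(y+t)\le T(y)+ct$ whenever $y,y+t\in(-a,a)$. ∎

**Lemma 9 (Half-spaces).** *Suppose the pair is safe and $\xi(X)\not\sim f$ for some $\xi$ of dual norm one. Then $a=\infty$ and $\varphi(y)=O(\log y)$ as $y\to\infty$.*

*Proof.* By Lemma 8, $y-T(y)$ is odd, nondecreasing and not identically zero. So there is $b>0$ with $T(y)\le y-2b$ for all $y$ close enough to $a$. Since $T(y)\to a$ as $y\to a$, this forces $a=\infty$. For large $y$, convexity of $\psi$ gives
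$$
bf(y)e^{b\varphi(y-b)}\le bf(y-b)\le\Pr(Y>y-2b)\le\Pr(\xi(X)>y)\le\Pr(R>y).
$$
Fix $y_0$ with $\varphi(y_0)>0$. For $y\ge y_0$ and $r\ge0$ we have $f(y+r)\le f(y)e^{-\varphi(y_0)r}$. Hence $\Pr(R>y)=O(y^{n-1}f(y))$. Divide by $f(y)$ and take logarithms. ∎

**Lemma 10 (Cones).** *If $a=\infty$, $\varphi$ is unbounded and $\varphi(y)=O(\log y)$, then the pair is not safe.*

*Proof.* We exhibit $v$ and $\lambda$ that violate Lemma 7(c). The constants $C_1,C_2,C_3>0$ depend only on $f$ and the norm.

*Choice of direction.* Let $v$ have least Euclidean length $|v|$ among unit vectors, and rescale the inner product so that $|v|=1$. Then $\|x\|\le|x|$ for all $x$. A functional of dual norm one that equals $1$ at $v$ is therefore $\langle\cdot,v\rangle$. In particular, $\|x\|\ge\langle x,v\rangle$.

Let $N(x)$ be the derivative of the norm at $x$ in direction $v$. It exists almost everywhere and is constant on rays. Thus $D_v=\varphi(R)N(X)$, and the two factors are independent. For $x=v+w$ with $w\perp v$, convexity gives
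$$
N(x)\ge2\big(\|x\|-\|x-v/2\|\big)\ge2-\sqrt{1+4|w|^2}\ge1-2|w|^2.
$$
The density $g$ is bounded below on bounded sets. Integrating it over $\{r(v+w):0<r<1,\ w\perp v,\ |w|^2\le\eta/2\}$ yields
$$
\Pr(N(X)\ge1-\eta)\ge C_1\eta^{(n-1)/2},\qquad0<\eta\le1.\tag{1}
$$

*Choice of level.* There are arbitrarily large $\rho$ with $\varphi(2\rho)-\varphi(\rho)\ge\rho^{-1/2}$. Otherwise, summing over powers of two would bound $\varphi$. For such a $\rho$, divide $[\rho,2\rho]$ into $j:=\lceil\rho\varphi(3\rho)\rceil$ intervals of equal length $\ell\le1/\varphi(3\rho)$. On one of them, say $[r,r+\ell]$, the function $\varphi$ increases by at least $\kappa:=\rho^{-1/2}/j$. Put
$$
\lambda:=\varphi(r),\qquad\eta:=\frac{\kappa}{36\lambda}.
$$
For large $\rho$ we have $\eta\le1/4$ and $\eta\rho^2\ge C_2\rho^{1/2}/\log^2\rho$.

Since $f(r)\le e^2f(r+2\ell)$, we have $\Pr(Y>r)\le(1+e^2)\Pr(Y>r+\ell)$. Therefore
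$$
H(\lambda)=\int_r^\infty(\varphi-\lambda)f\ge\kappa\Pr(Y>r+\ell)\ge\frac\kappa9\Pr(Y>r)>0.
$$
It follows that
$$
\int_r^\infty\big((1-\eta)\varphi-\lambda\big)_+f\ge(1-\eta)H(\lambda)-\eta\lambda\Pr(Y>r)\ge\tfrac12H(\lambda).
$$
Now use (1), independence, the density of $R$, and $r\ge\rho$:
$$
\mathrm E(D_v-\lambda)_+\ge\Pr(N(X)\ge1-\eta)\,\mathrm E\big((1-\eta)\varphi(R)-\lambda\big)_+\ge C_3(\eta\rho^2)^{(n-1)/2}H(\lambda).
$$
The right side exceeds $H(\lambda)$ for large $\rho$. ∎

***Proof of Theorem 1.*** A Gaussian density with a Euclidean norm is exact, by rotation invariance and independence of orthogonal coordinates.

Conversely, suppose the pair is safe. Lemmas 9 and 10 show that $\xi(X)\sim f$ for every $\xi$ of dual norm one. Hence $\operatorname{Var}\xi(X)=\|\xi\|_*^2\operatorname{Var}Y$ for all $\xi$. The left side is a quadratic form in $\xi$. So the dual norm is Euclidean, and therefore so is the norm.

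In orthonormal coordinates, $X=R\Theta$ with $\Theta$ uniform on the sphere, and $X_1\sim f$. Put $\mu(k):=\mathrm E|Y|^k$ for real $k\ge0$. Then
$$
\mu(k)=\mathrm E|\Theta_1|^k\,\frac{\mu(k+n-1)}{\mu(n-1)}.
$$
The function $\mu_0(k):=\mathrm E|Z|^k=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$ satisfies the same identity. So $w:=\log(\mu/\mu_0)$ satisfies $w(k+n-1)=w(k)+w(n-1)$, and both $w'$ and $w''$ are periodic.

By Hölder's inequality, $\log\mu$ is convex. Thus $w''(k)\ge-(\log\mu_0)''(k)$, and the right side tends to zero as $k\to\infty$. Periodicity gives $w''\ge0$. Then $w'$ is nondecreasing and periodic, hence constant. Since $w(0)=0$, there is $\sigma>0$ with $\mu(k)=\sigma^k\mu_0(k)$ for all $k$. The symmetric variable $Y$ has the moments of $\sigma Z$, so it is Gaussian. ∎

***Proof of Corollary 1.*** Suppose $f$ is Laplace, and rescale so that $|\varphi|=1$. For $\|v\|\le1$ we have $|D_v|\le1$ and $\mathrm ED_v=0$. A set $A$ of probability $u$ thus satisfies $\mathrm E[D_v;A]\le\min(u,1-u)=I(u)$. By Lemma 7(b), (iii) implies (i). Clearly (i) implies (ii).

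Assume (ii). Theorem 1 gives $a=\infty$. For $v=(1,0,\dots,0)$ we have $D_v=\varphi(R)\operatorname{sign}(X_1)$. Lemma 7(c) at $\lambda=0$ gives $\mathrm E\varphi(R)\le\mathrm E\varphi(|Y|)$, which says that
$$
\operatorname{Cov}\big(\varphi(|Y|),|Y|^{n-1}\big)\le0.
$$
The first variable is a nondecreasing function of $|Y|$ and the second is a strictly increasing one. So $\varphi$ is constant on $(0,\infty)$, which is (iii). ∎

### A.3 Proofs from Section 3.2

***Proof of Theorem 2.*** *Sufficiency.* The Gaussian case was noted above. Let $f$ be Laplace and let $v$ be a spear vector. The function $\tau\mapsto\|x+\tau v\|$ is convex and $1$-Lipschitz, and it tends to infinity in both directions. From any point, it increases by exactly $1$ over a unit step in at least one direction. Its derivative is therefore $\pm1$ wherever it exists, so the function has the form $\text{const}+|\tau-\tau_0|$.

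On every line parallel to $v$, the density $g$ is thus a multiple of a translate of $f$. Fubini's theorem gives $\delta_X(\epsilon,tv)=\delta_1(\epsilon,t)$. Together with Corollary 1, this proves exactness.

*Necessity.* Let the pair be exact. By Theorem 1, we may assume that $a=\infty$ and that $\varphi(y)\to L\in(0,\infty)$ as $y\to\infty$. Fix any $b>0$ with $f(b)<f(0)$. Then $\psi$ is strictly increasing on $[b,\infty)$, and $F(x+2b)-F(x)$ has its unique maximum at $x=-b$.

*Step 1: an extremal set.* By exactness and continuity, some $v$ with $\|v\|\le1$ satisfies
$$
\delta_X(0,2bv)=F(b)-F(-b).\tag{2}
$$
Since $\delta_1(0,\cdot)$ is strictly increasing, safety forces $\|v\|=1$. Put
$$
B:=\{x:\Psi(x+bv)>\Psi(x-bv)\},\qquad m(\tau):=\Pr(X+\tau v\in B).
$$
The set $B$ attains the total variation distance between $X+bv$ and $X-bv$. So $m(b)-m(-b)=F(b)-F(-b)$.

By Lemma 6, $F^{-1}\circ m$ is $1$-Lipschitz. With $x:=F^{-1}(m(-b))$, this gives $m(b)-m(-b)\le F(x+2b)-F(x)$, and hence $x=-b$. Thus $m(\pm b)=F(\pm b)$, and the Lipschitz bound forces $m=F$ on $[-b,b]$.

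*Step 2: the density along lines.* For $|\sigma|<b$, parts (a) and (c) of Lemma 7 give
$$
\mathrm E[D_v-\varphi(\sigma);B+\sigma v]=f(\sigma)-\varphi(\sigma)F(-\sigma)=H(\varphi(\sigma))\ge\mathrm E(D_v-\varphi(\sigma))_+.
$$
Therefore $\partial_v\Psi\ge\varphi(\sigma)$ almost everywhere on $B+\sigma v$, and $\partial_v\Psi\le\varphi(\sigma)$ almost everywhere on its complement.

Along a line parallel to $v$, the difference $\Psi(x+bv)-\Psi(x-bv)$ is continuous and nondecreasing, and it takes both signs. So the line meets $B$ in a half-line $\{z+\tau v:\tau>0\}$. Apply the two inequalities for all rational $\sigma\in(-b,b)$. On almost every such line, they show that $\frac d{d\tau}\Psi(z+\tau v)=\varphi(\tau)$ for almost every $\tau\in(-b,b)$. Integration gives
$$
\psi(\|z+\sigma v\|)-\psi(\|z\|)=\psi(\sigma)-\psi(0),\qquad|\sigma|\le b.\tag{3}
$$

*Step 3: distant lines.* Use polar coordinates in a subspace complementary to $v$. This provides $y\notin\mathbb Rv$ such that (3) holds on the line through $\rho y$ for almost every $\rho>0$. Put $\nu(\tau):=\|y+\tau v\|$, and write the point $z$ on that line as $\rho(y+\tau_\rho v)$.

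Take $\rho$ so large that $\rho\min\nu>b$. Then (3) shows that $\tau_\rho$ is a local, hence global, minimizer of the convex function $\nu$. It also shows that $\nu(\tau_\rho\pm b/\rho)>\nu(\tau_\rho)$. As $\rho$ can be arbitrarily large, $\nu$ has a unique minimizer $\tau_0$, and $\tau_\rho=\tau_0$.

Let $\rho\to\infty$ with $\sigma\in[0,b]$ fixed. Then $\|z\|\to\infty$ and
$$
\|z+\sigma v\|-\|z\|=\rho\big(\nu(\tau_0+\sigma/\rho)-\nu(\tau_0)\big)\to\sigma\nu'(\tau_0+).
$$
So (3) gives $\psi(\sigma)-\psi(0)=L\nu'(\tau_0+)\sigma$. Thus $\psi$ is affine on $[0,b]$. Since $b$ can be arbitrarily large, $f$ is Laplace.

*Step 4: the norm.* Rescale so that $f(x)=e^{-|x|}/2$, and take $v$ from (2) with $b=1$. Then
$$
e^{-1}=1-\delta_X(0,2v)=\frac{\int e^{-\max\{\|x+v\|,\|x-v\|\}}\,dx}{\int e^{-\|x\|}\,dx}.
$$
The maximum is continuous and at most $1+\|x\|$, so it must equal $1+\|x\|$ everywhere. Hence $v$ is a spear vector. ∎

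### A.4 Proofs from Section 4.1

Let $1<p<2$, and put
$$
p':=\frac p{p-1},\qquad\theta:=\frac2{p'}\in(0,1),\qquad\gamma:=\frac{\sqrt\pi\,\Gamma(1/p+1/2)}{\Gamma(1/p)},
$$
so that $c_p=\gamma^\theta$. Let $S_i:=\operatorname{sign}(X_i)|X_i|^{p-1}$ and $S:=(S_1,\dots,S_n)$. Then $D_v=\langle v,S\rangle$. Write $I_p$ for the function $I$ belonging to $f_p$, and define
$$
J(u):=u^{1-\theta}I_2(u)^\theta.
$$
On $(0,1/2]$, this is a geometric mean of the Laplace and Gaussian functions $I_1$ and $I_2$. We first bound the vector problem by $J$, and then bound $J$ by $I_p$.

**Lemma 11 (Interpolation).** *If $\Pr(X\in A)=u\in(0,1)$, then $\|\mathrm E[S;A]\|_{p'}\le c_p(p/2)^{1/p'}J(u)$.*

*Proof.* Let $V_i:=(2|X_i|^p/p)^{1/2}$, so that $|S_i|=(p/2)^{1/p'}V_i^\theta$. The density of $V_i$ is proportional to $x^{2/p-1}e^{-x^2/2}$ on $(0,\infty)$, and $\mathrm EV_i=\gamma\,\mathrm E|Z|$. Also $\gamma>1$, because $\Gamma(\alpha+1/2)/\Gamma(\alpha)$ is strictly increasing in $\alpha$.

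Up to an additive constant, the log ratio of the densities of $V_i$ and $\gamma|Z|$ is
$$
(2/p-1)\log x-(1-\gamma^{-2})x^2/2.
$$
This is concave and tends to $-\infty$ at both ends. So the difference of the densities has sign pattern $-,+,-$, and $V_i\le_{cx}\gamma|Z|$.

Define
$$
\omega_i:=\mathrm E\big[\operatorname{sign}(X_i)1_A(X)\,\big|\,|X_i|\big],\qquad W_i:=\operatorname{sign}(X_i)\operatorname{sign}(\omega_i)V_i,
$$
with $\operatorname{sign}(0):=1$. Then $\mathrm E|\omega_i|\le u$, and $\beta_i:=\mathrm E[W_i;A]=\mathrm E[V_i|\omega_i|]$. Hölder's inequality gives
$$
|\mathrm E[S_i;A]|\le(p/2)^{1/p'}\mathrm E[V_i^\theta|\omega_i|]\le(p/2)^{1/p'}\beta_i^\theta u^{1-\theta}.\tag{4}
$$

Each $W_i$ is a function of $X_i$ alone, is symmetric, and has absolute value $V_i$. So the $W_i$ are independent. Applying $V_i\le_{cx}\gamma|Z|$ to the even part of a convex function shows that $W_i\le_{cx}\gamma Z$. Hence $\sum_iw_iW_i\le_{cx}\gamma Z$ whenever $\|w\|_2=1$. Choose $x$ with $\Pr(Z>x)=u$. Then
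$$
\sum_iw_i\beta_i\le\gamma xu+\mathrm E\Big(\sum_iw_iW_i-\gamma x\Big)_+\le\gamma xu+\gamma\,\mathrm E(Z-x)_+=\gamma I_2(u).
$$
Thus $\|\beta\|_2\le\gamma I_2(u)$. Raise (4) to the power $p'$, sum over $i$, and use $\theta p'=2$. ∎

**Lemma 12 (Comparison).** *For $0<u\le1/2$, we have $(p/2)^{1/p'}J(u)\le I_p(u)$.*

*Proof.* We examine the ratio $I_p/J$ at both endpoints and at a possible interior minimum.

The tail estimate $\Pr(Y>y)\sim f_p(y)/y^{p-1}$ gives
$$
I_p(u)\sim u\,(p\log(1/u))^{1/p'}\qquad(u\to0),\tag{5}
$$
and the same holds for $p=2$. So $I_p/J\to(p/2)^{1/p'}$ as $u\to0$.

At $u=1/2$ the ratio is $(p/2)^{1/p'}\pi^{1/p'}/\Gamma(1/p)$. This is at least $(p/2)^{1/p'}$, because log-convexity gives $\Gamma(1/p)\le\Gamma(1/2)^\theta\Gamma(1)^{1-\theta}=\pi^{1/p'}$.

Now suppose the ratio attains its minimum $k$ at an interior point $u$. There we have $I_p=kJ$, $I_p'=kJ'$ and $I_p''\ge kJ''$. Writing $u=\Pr(Y>y)$, we find $I_p'=y^{p-1}$ and $I_pI_p''=-(p-1)y^{p-2}$. Therefore
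$$
p-1=-I_pI_p''\,(I_p')^{p'-2}\le k^{p'}(-JJ'')(J')^{p'-2}.\tag{6}
$$

Write also $u=\Pr(Z>x)$, and let $h:=I_2(u)/u=\mathrm E[Z\mid Z>x]$ and $z:=h-x$. Then $0<z<h$, and $hz\le1$ because $1-hz=\operatorname{Var}(Z\mid Z>x)$. From $I_2'=x$ and $I_2I_2''=-1$ we obtain
$$
J'=h^\theta\Big(1-\frac{\theta z}h\Big),\qquad-JJ''=\theta h^{2\theta-2}\big(1+(1-\theta)z^2\big).
$$
Since $\theta(p'-2)=2(1-\theta)$,
$$
(-JJ'')(J')^{p'-2}=\theta\big(1+(1-\theta)z^2\big)\Big(1-\frac{\theta z}h\Big)^{p'-2}\le\theta\exp\Big((1-\theta)\frac zh(hz-2)\Big)\le\theta.
$$
Now (6) gives $k^{p'}\ge(p-1)/\theta=p/2$. ∎

***Proof of Theorem 3.*** A shift along a coordinate axis gives $\delta_n\ge\delta_1$. The cases $p=1,2$ of the upper bound follow from Theorem 2.

Let $1<p<2$. Lemmas 11 and 12 give
$$
\|\mathrm E[S;A]\|_{p'}\le c_pI_p(\Pr(X\in A))\tag{7}
$$
for sets of probability at most $1/2$. Since $\mathrm ES=0$ and $I_p(1-u)=I_p(u)$, taking complements extends (7) to all sets. Hölder's inequality and Lemma 7(b) now give $\delta_n(\epsilon,t)\le\delta_1(\epsilon,c_pt)$.

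It remains to bound $c_p$. As a function of $1/p=1-\theta/2$, the quantity $\log\gamma$ is concave, because $(\log\Gamma)''$ is decreasing. At $1/p=3/4$ its value is $\log(1.3110\ldots)<0.2709$ and its derivative is $4-\pi$. Bounding it by this tangent and maximizing the resulting quadratic gives
$$
\log c_p\le\theta\Big(0.2709+(4-\pi)\Big(\frac14-\frac\theta2\Big)\Big)<0.138<\log1.15.\qquad∎
$$

### A.5 Proofs from Sections 4.2 and 4.3

***Proof of Theorem 4.*** We keep the notation of Section A.4. The function $\Lambda$ is the log moment generating function of $S_1$, and it is finite everywhere. Put $\Lambda_0(\lambda):=(p-1)^{p-1}|\lambda|^p/p$, whose convex conjugate is $|x|^{p'}/p$. By convex duality, for $c>0$,
$$
c\ge k_p\iff\Lambda(\lambda)\le\Lambda_0(c\lambda)\ \text{ for all }\lambda\iff\Lambda^*(x)\ge\frac{|x/c|^{p'}}p\ \text{ for all }x.\tag{8}
$$

*Step 1: $k_p>1$.* On $y>0$, the function $Q(y):=\lambda y^{p-1}-y^p/p$ has derivative $y^{p-2}(y_0-y)$, where $y_0:=(p-1)\lambda$. Also $Q(y_0)=\Lambda_0(\lambda)$. Since $p<2$, we have $Q(y_0+w)-Q(y_0)\to0$ for each fixed $w$ as $\lambda\to\infty$. Fatou's lemma gives
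$$
e^{\Lambda(\lambda)-\Lambda_0(\lambda)}\ge\frac1{C(p)}\int_0^\infty e^{Q(y)-Q(y_0)}dy\to\infty.
$$
So $\Lambda>\Lambda_0$ somewhere, and $k_p>1$.

*Step 2: if $0<c<k_p$, then $\sup_n\delta_n(\epsilon,t)>\delta_1(\epsilon,ct)$ for all small $t$.* By (8), there are $x,\eta>0$ with
$$
\Big(\frac{\epsilon+\eta}x\Big)^{p'}\Lambda^*(x)<\frac{(\epsilon/c)^{p'}}p.\tag{9}
$$
Take $n:=\lceil((\epsilon+\eta)/(tx))^{p'}\rceil$ and $v:=tn^{-1/p}(1,\dots,1)$, so that $\|v\|_p=t$. We have
$$
\delta_X(\epsilon,v)=\mathrm E\big(1-e^{\epsilon-\Psi(X+v)+\Psi(X)}\big)_+,
$$
and $\Psi(X+v)-\Psi(X)\ge D_v$ by convexity. Moreover, $\sum_iS_i\ge nx$ implies $D_v\ge\epsilon+\eta$. As $t\to0$, Cramér's theorem therefore gives
$$
\delta_n(\epsilon,t)\ge(1-e^{-\eta})\Pr\Big(\sum_iS_i\ge nx\Big)=e^{-n(\Lambda^*(x)+o(1))}.
$$
In one dimension, the same formula and $\psi(Y+ct)-\psi(Y)\le ct\,\varphi(Y+ct)$ give
$$
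\delta_1(\epsilon,ct)\le\Pr\big(ct\,\varphi(Y+ct)>\epsilon\big)=\exp\Big(-(1+o(1))\frac{(\epsilon/(ct))^{p'}}p\Big).
$$
Comparing the exponents by (9) proves the claim. Together with Theorem 3, it also shows that $k_p\le c_p$.

*Step 3: if $c>k_p$, then $\sup_n\delta_n(\epsilon,t)\le\delta_1(\epsilon,ct)$ for all small $t$.* Let $\Pr(X\in A)=u>0$ and $b:=\mathrm E[S;A]$. For $\lambda\in\mathbb R^n$, Jensen's inequality gives
$$
u\,e^{\langle\lambda,b\rangle/u}\le\mathrm E\,e^{\langle\lambda,S\rangle}=e^{\sum_i\Lambda(\lambda_i)}.
$$
Optimizing over $\lambda$ yields $\sum_i\Lambda^*(b_i/u)\le\log(1/u)$. By (8),
$$
\|b\|_{p'}\le k_p\,u\,(p\log(1/u))^{1/p'}.
$$
By (5), there is then $u_0>0$, independent of $n$, such that $\|b\|_{p'}\le cI_p(u)$ whenever $u\le2u_0$.

Let $\|v\|_p\le1$ and $m(\tau):=\Pr(X+\tau v\in A)$. By (7), $|m'|\le M:=c_pf_p(0)$. Take $t$ with $Mt\le u_0\min(1,e^\epsilon-1)$. There are two cases.

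- If $m(0)>u_0$, then $m(t)-e^\epsilon m(0)\le Mt-(e^\epsilon-1)u_0\le0$.
- If $m(0)\le u_0$, then $m\le2u_0$ on $[0,t]$, so $(F^{-1}\circ m)'\le c$ there. Integrating gives $m(t)-e^\epsilon m(0)\le\delta_1(\epsilon,ct)$.

This proves the claim.

*Step 4: scales.* The function $\delta_1(\epsilon,\cdot)$ is continuous, nondecreasing and positive on $(0,\infty)$, with limit zero at zero. So $t_\delta:=\Delta/s_1(\epsilon,\delta,\Delta)$ satisfies $\delta_1(\epsilon,t_\delta)=\delta$, and $t_\delta\to0$ as $\delta\to0$. Apply Steps 2 and 3 with $t=t_\delta/c$. For small $\delta$, they give $\sup_ns_n\ge cs_1$ when $c<k_p$, and $\sup_ns_n\le cs_1$ when $c>k_p$. ∎

***Proof of Theorem 5.*** The functional $\xi(x):=n^{1/p-1}\sum_ix_i$ has dual norm one. The map $T$ of Lemma 8 satisfies $|T(y)|\le c|y|$. By independence of the coordinates,
$$
\operatorname{Var}Y=\mathrm E\,T(\xi(X))^2\le c^2\operatorname{Var}\xi(X)=c^2n^{2/p-1}\operatorname{Var}Y.
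$$
Hence $c\ge n^{1/2-1/p}$. ∎
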